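# How Good Is the Composition Bound? A Classification of Shunting Rules in Rolling Stock Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract.** The linear programming (LP) relaxations used in rolling stock scheduling are nearly exact in practice, but they come without a guarantee. We measure the quality of the Composition model, and thereby of the full Hypergraph model, by the number of spare train units per depot that an integer schedule needs to meet the LP bound. We determine the worst case for every finite system of shunting rules. For $n$ trips it is $O(1)$, $\Theta(\log n)$, or $\Theta(n)$, and a small graph computed from the rules tells which. If every composition change is possible at some price, then $\Delta$ spare units per depot leave a worst-case gap per trip of $0$, $2^{-\Theta(\Delta)}$, or $\Theta(1/\Delta)$, respectively. Polynomial-time rounding attains all upper bounds, and the lower bounds come with matching NP-hardness results. Hence, unless P = NP, no model solvable in polynomial time has an asymptotically better guarantee. We also characterize the rules for which the problem can be solved exactly in polynomial time.

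## 1 Introduction

Passenger railways assign train units to trips with the help of integer programming. Two models in industrial use are the Composition model of Fioole et al. (2006), developed for Netherlands Railways (NS), and the Hypergraph model of Borndörfer et al. (2016). Grimm, Hoogervorst, and Borndörfer (2023) proved that the Composition model and the full Hypergraph model have the same LP bound in the NS setting. They showed that the problem is strongly NP-hard, and yet they measured integrality gaps of at most 1% on real timetables.

Their comparison ranks the models against each other. It leaves open how good the common bound is, whether some third model could be better, and how the answers depend on an operator's shunting rules. To our knowledge, no worst-case guarantee is known for either model.

A guarantee in terms of cost alone is impossible, because the relaxation can be feasible when no schedule exists. We therefore allow a *reserve* of additional units in each depot.

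This paper makes four contributions. First, we determine for every system of shunting rules the reserve needed to meet the LP bound. Second, we determine the gap that remains with a fixed reserve when all composition changes are possible. Third, we show that beating these guarantees is NP-hard. Fourth, we extend the known hardness results to a dichotomy. The classification concerns timetables with 1-to-1 connections. Splits and joins are covered by the rounding results once their compositions have been fixed.

Section 2 defines the problem. Section 3 states the classification and discusses earlier work. Sections 4 and 5 prove the upper and lower bounds. Section 6 treats exact solvability and model variants, and Section 7 concludes.

## 2 The Rolling Stock Scheduling Problem

We separate an operator's rules from its timetable. A *rule book* $\Gamma$ consists of:

- a finite set $R$ of unit types;
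- a finite set $P$ of compositions, where $p\in P$ has a nonzero *count vector* $u(p)\in\mathbb Z_{\ge0}^R$ with $\|u(p)\|_1\le L$;
- finitely many *tables* $\kappa:P\times P\to\mathbb Q_{\ge0}\cup\{\infty\}$.

The entry $\kappa(p,q)$ is the cost of changing $p$ into $q$, and $\infty$ forbids the change. Different compositions may have the same count vector, so order and orientation can be modelled. We call $\Gamma$ *complete* if all entries are finite, and then write $\kappa_{\max}$ for the largest one. The rule book is fixed throughout, and hidden constants may depend on it.

An *instance* has $n$ trips. Trip $t$ has a nonempty list $P_t\subseteq P$ of allowed compositions, with rational costs $c_t(p)\ge0$. Connections link the trips into disjoint sequences, called *trains*, and each connection $(t,t')$ carries a table $\kappa_{tt'}$ of $\Gamma$.

A train makes a *stop* at its start, at each connection, and at its end. The stops of each station are ordered by time. At a stop, the count vector of the arriving trip is added to the station's inventory and that of the departing trip is subtracted. Each station $s$ has one *depot* per type and an initial inventory $b_s\in\mathbb Z^R_{\ge0}$.

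The Composition model has a variable $x_{t,p}$ for each allowed composition and a variable $x_{tt',p,q}$ for each allowed change. The inventory $I_v(x)\in\mathbb R^R$ after stop $v$ is an affine function of the $x_{t,p}$. With a reserve of $\Delta$ units per depot, the model is

$$
\begin{aligned}
\min\quad & c(x)=\sum c_t(p)\,x_{t,p}+\sum\kappa_{tt'}(p,q)\,x_{tt',p,q}\\
\text{(i)}\quad & \textstyle\sum_p x_{t,p}=1 &&\text{for all trips,}\\
\text{(ii)}\quad & \textstyle\sum_q x_{tt',p,q}=x_{t,p},\quad \sum_p x_{tt',p,q}=x_{t',q} &&\text{for all connections,}\\
\text{(iii)}\quad & I_v(x)\ge-\Delta\mathbf 1 &&\text{for all stops,}\\
\text{(iv)}\quad & x\ge0\text{ and integer.}
\end{aligned}
$$

Let $\nu_{\rm IP}(\Delta)$ be its optimal value, or $\infty$ if it is infeasible. Let $\nu_{\rm LP}$ be the value of the relaxation *without* reserve. Statements about gaps refer to instances with $\nu_{\rm LP}<\infty$. By Theorem 1 of Grimm et al. (2023), the full Hypergraph model with depot connections has the same LP and integer values as the Composition model.

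An *assignment* is a vector that satisfies (i), (ii), and (iv). For each train, (i) and (ii) describe a unit flow in an acyclic network. Every LP solution is therefore a convex combination of assignments.

## 3 Rule-Driven Classification

### 3.1 The Memory of a Rule Book

The *pair graph* of $\Gamma$ has a node $(p,p')$ for each ordered pair of distinct compositions. It has an arc from $(p,p')$ to $(q,q')$ for each table with

$$
\kappa(p,q)+\kappa(p',q')<\kappa(p,q')+\kappa(p',q).\tag{1}
$$

A walk $(p_1,p_1'),\dots,(p_m,p_m')$ describes two ways of running a train. We call the unprimed one *strand 0* and the primed one *strand 1*. Put $\delta_i=u(p'_i)-u(p_i)$ and $\delta_0=\delta_{m+1}=0$. The *gain* at stop $i\in\{0,\dots,m\}$ is

$$g_i=\delta_i-\delta_{i+1}.$$

This is the difference between what strands 1 and 0 leave at the station. The gains of a walk sum to zero.

The *memory* $\sigma$ of $\Gamma$ is the supremum, over all walks, of the number of nonzero gains. It is infinite exactly if $\delta$ is nonconstant along some cycle. Otherwise it is found by a longest-path computation on the strong components.

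| Shunting rules | $\sigma$ | Reason |
|---|---|---|
| All changes free, as in Schrijver (1993) | $\le2$ | no arcs |
| One type, up to 2 units, flat fee per change | $2$ | only loops |
| One type, up to 3 units, a fee only for the change $3\to1$ | $4$ | longest case $(3,2),(3,1),(2,1)$ |
| One type, up to 3 units, flat fee per change | $\infty$ | cycle $(1,2),(3,2)$ |
| Types $a,b$, up to 2 units, the front unit must continue | $\infty$ | cycle $(a,b),(aa,bb)$ |

*Table 1: Examples of rule books. Compositions of a single type are written as numbers.*

### 3.2 Main Results

Let $\rho(n,\ell)$ be the least $\Delta$ such that $\nu_{\rm IP}(\Delta)\le\nu_{\rm LP}$ for all instances with at most $n$ trips and at most $\ell$ trips per train. Below, $\ell_0$ and $\Delta_0$ are constants that depend on $\Gamma$.

**Theorem 1.** *For $\ell_0\le\ell\le n$,*

$$
\rho(n,\ell)=\begin{cases}O(1)&\text{if }\sigma\le2,\\ \Theta(\log n)&\text{if }3\le\sigma<\infty,\\ \Theta\big(\ell\log(2n/\ell)\big)&\text{if }\sigma=\infty.\end{cases}
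$$

*A schedule attaining the upper bound can be computed in polynomial time.*

Let $\operatorname{gap}(\Delta)$ be the supremum of $(\nu_{\rm IP}(\Delta)-\nu_{\rm LP})/n$ over instances of all sizes.

**Theorem 2.** *If $\Gamma$ is complete, then for $\Delta\ge\Delta_0$,*

$$
\operatorname{gap}(\Delta)=\begin{cases}0&\text{if }\sigma\le2,\\ 2^{-\Theta(\Delta)}&\text{if }3\le\sigma<\infty,\\ \Theta(1/\Delta)&\text{if }\sigma=\infty.\end{cases}
$$

*A schedule attaining the upper bound can be computed in polynomial time.*

Suppose, for example, that $\Gamma$ is complete and every trip costs at least a fixed positive amount. Then $O(1/\varepsilon)$ spare units per depot give a schedule of cost at most $(1+\varepsilon)\nu_{\rm LP}$, whatever the numbers of trips, trains, and stations.

**Theorem 3.** *Let $\sigma\ge3$.*

*a) Let $\ell$ be a constant that is at least $\ell_0$, or let $\ell=\lfloor n^{1-\varepsilon}\rfloor$ for a fixed $\varepsilon\in(0,1)$. There is a constant $\alpha>0$ such that, for instances with at most $\ell$ trips per train, it is NP-hard to distinguish*

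$$\nu_{\rm IP}(0)=\nu_{\rm LP}\quad\text{from}\quad\nu_{\rm IP}(\lfloor\alpha\rho(n,\ell)\rfloor)>\nu_{\rm LP}.$$

*b) For every fixed $\Delta\ge1$, it is NP-hard to distinguish $\nu_{\rm IP}(0)=\nu_{\rm LP}$ from $\nu_{\rm IP}(\Delta)\ge\nu_{\rm LP}+2^{-O(\Delta)}n$. If $\sigma=\infty$, the last term can be replaced by $\Omega(n/\Delta)$.*

Theorem 3 compares the Composition model with all other models at once. Suppose that a lower bound $\lambda\le\nu_{\rm IP}(0)$ is computable in polynomial time and can always be met with the reserve in a). Then testing $\lambda\le\nu_{\rm LP}$ separates the two cases, so P = NP. The same argument applies to b).

**Theorem 4.** *If $\sigma\le2$ and $\Gamma$ has at most two distinct count vectors, then the problem without reserve is solvable in polynomial time. For every other rule book it is strongly NP-hard.*

### 3.3 Discussion

The closest work on rolling stock is that of Grimm et al. (2023). Hardness results for particular variants also appear in Alfieri et al. (2006), Maróti (2006), and Budai et al. (2010). These results concern exact optimization.

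Our rounding builds on three ideas from discrepancy theory: the constant bound for two permutations (Spencer 1987), the block argument of Bohus (1990), and rounding by repeated halving (Lovász et al. 1986). The pair graph is similar to the graph that Kolmogorov and Živný (2013) use to classify conservative valued constraint problems.

The lower bounds use the three cyclic orders of Newman and Nikolov (2011). The zero-sum increments in Lemma 10 appear in Franks (2018). These papers prove discrepancy bounds rather than computational hardness. For bin packing, OpenAI (2026) proves hardness for every additive constant with a tree gadget that forces a binary choice despite additive slack, but obtains no logarithmic bound. Our switch in Section 5.3 serves the same purpose by a different construction. Its size is only singly exponential in the slack, which is what makes Theorem 3 tight.

## 4 Rounding the Composition Model

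We first merge two assignments into one that is close to their mean. Repeated merging will then round an LP solution.

### 4.1 Cutting Trains into Pieces

Let $x^0,x^1$ be assignments. Consider a connection at which they make the changes $p\to q$ and $p'\to q'$. If the right side of (1) is smaller than the left, exchange the remainders of this train between $x^0$ and $x^1$. This lowers the total cost and preserves $I_v(x^0)+I_v(x^1)$. It does not alter the pair of changes at any other connection.

After one pass, each connection satisfies either (1) or the corresponding equality. Cut the trains at all connections with equality, and call the parts *pieces*. A piece is a walk in the pair graph, or a single trip on which both assignments agree and whose gains are zero.

Give each piece $j$ a value $y_j\in[0,1]$, initially $1/2$. The *drift* at stop $v$ is

$$d_v(y)=\sum_j\big(y_j-\tfrac12\big)\,G_j(v),$$

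where $G_j(v)$ is the sum of the gains of piece $j$ at the stops of that station up to $v$. We measure drift in the maximum norm over all stops and types.

If $\Gamma$ is complete, we may make *extra cuts*. An extra cut splits a piece into two pieces that inherit its value. It does not change the drift.

**Lemma 5.** *Suppose that $f$ extra cuts lead to a 0/1 vector $y$ with drift at most $E$. Then we obtain an assignment whose inventories are within $E$ of the mean inventories of $x^0,x^1$. Its cost is at most their mean cost, plus $f\kappa_{\max}$ if $f>0$.*

*Proof.* Let $x(y)$ use strand $y_j$ on piece $j$. Its inventories deviate from the mean by $d_v(y)$, and those of $x(\mathbf 1-y)$ deviate by $-d_v(y)$. Together, these two assignments pay the same as $x^0,x^1$ on every trip, inside every piece, and at every cut with equality. At an extra cut they pay at most $2\kappa_{\max}$. Take the cheaper one. ∎

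### 4.2 Rounding the Pieces

Split each gain $g$ into $\|g\|_1$ signed unit vectors, called *ticks*. A piece with $m$ trips has at most $4L\min(m,\sigma)$ ticks. A piece is *fractional* if $0<y_j<1$.

**Lemma 6.** *The following steps take polynomial time and alter only fractional values.*

*a) If every fractional piece has at most two nonzero gains, we can make $y$ integral while changing the drift by at most $L|P|^2$.*

*b) If the fractional pieces have $W$ ticks and $B\ge1$ is an integer, we can reduce their number to at most $W/B$ while changing the drift by at most $2B$.*

*Proof.* a) Round pieces without nonzero gains arbitrarily. Every other fractional piece has gains $g$ and $-g$, where $g$ is a difference of two count vectors. Group these pieces by $\pm g$.

In one group, view piece $j$ as an arc with flow $y_j$ from its stop with gain $-g$ to its stop with gain $g$. Join consecutive stops of each station by arcs, and join the last stop to a common root. Let each new arc carry the net inflow from the pieces at that station so far, which may be negative. This is a circulation, so all arc values can be rounded up or down to an integer circulation. Each drift changes by $g$ times a number of absolute value below one. There are at most $|P|^2$ groups, and $\|g\|_\infty\le L$.

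b) List the ticks depot by depot, in order of time. Divide the list into $\lfloor W/B\rfloor$ blocks of length $B$ and a remainder. Require for each block that the signed sum of the values of its ticks stays fixed. Together with the bounds $0\le y_j\le1$, these equations define a nonempty polytope. A vertex has at most $W/B$ fractional coordinates. The change in a drift coordinate is a sum over an interval of the list, which consists of full blocks and fewer than $2B$ other ticks. ∎

**Lemma 7.** *In Lemma 5, the following values can be achieved in polynomial time.*

*a) If $\sigma\le2$: $E=L|P|^2$ and $f=0$.*

*b) If $\sigma\ge3$ and $\tau=\min(\sigma,\ell)$: $E=O(\tau\log(2n/\tau))$ and $f=0$.*

*c) If $\Gamma$ is complete, $3\le\sigma<\infty$, and $a\ge1$ is an integer: $E=O(a)$ and $f\le\sigma n2^{-a}$.*

*d) If $\Gamma$ is complete and $h$ is a power of two: $E=O(h)$ and $f\le2n/h$.*

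*Proof.* a) This is Lemma 6a).

b) For $i=0,\dots,\lfloor\log_2n\rfloor$, apply Lemma 6b) with $B=8L\min(2^i,\tau)$. Inductively, round $i$ starts with at most $n/2^i$ fractional pieces. They have at most $4L\min(n,\tau n/2^i)$ ticks, so at most $n/2^{i+1}$ remain. None remain after the last round. The drift is at most $\sum_i16L\min(2^i,\tau)=O(\tau\log(2n/\tau))$.

c) Apply Lemma 6b) $a$ times with $B=8L\sigma$. Each round at least halves the number of fractional pieces. Cut the at most $n2^{-a}$ remaining ones wherever $\delta$ changes, and apply Lemma 6a).

d) Use at most $n/h$ cuts to obtain pieces with at most $h$ trips. We maintain the following invariant before round $i=0,\dots,\log_2h-1$: the fractional pieces have at most $h/2^i$ trips each and at most $n/4^i$ trips in total.

In round $i$, apply Lemma 6b) with $B=16Lh/2^i$. At most $n/(2^{i+2}h)$ fractional pieces remain, and they have at most $n/4^{i+1}$ trips. One cut in each restores the invariant.

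At the end, all fractional pieces are single trips and Lemma 6a) applies. Summing the two geometric series gives $E\le64Lh+L|P|^2$ and $f\le2n/h$. ∎

### 4.3 Rounding an LP Solution

*Proof of the upper bounds in Theorems 1 and 2.* Let $x$ be an optimal LP solution, and let $M$ be the least power of two with $M\ge2nL|P|$. By flow integrality, $Mx$ can be rounded arc by arc, without raising the cost, to an integer flow of value $M$ for every train. Decomposing these flows gives $M$ assignments. Their mean cost is at most $\nu_{\rm LP}$, and their mean inventories are within $2nL|P|/M\le1$ of those of $x$.

Given $2^{j+1}$ assignments, arrange them in pairs. View them as two assignments for $2^j$ copies of the timetable that share the stations, with the copies of each stop placed consecutively. Lemmas 5 and 7 merge them into $2^j$ assignments. If this step has parameters $E_j$ and $f_j$, the mean inventories move by at most $2^{-j}E_j$ and the mean cost grows by $O(2^{-j}f_j)$. We repeat until one assignment remains.

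Lemma 7a) gives a total deviation of at most $1+2L|P|^2$. Lemma 7b) gives

$$1+\sum_{j\ge0}2^{-j}\,O\big(\tau\log(2^{j+1}n/\tau)\big)=O\big(\tau\log(2n/\tau)\big).$$

The cost does not grow in either case. This proves the upper bounds of Theorem 1 and the first case of Theorem 2.

For the second case of Theorem 2, use Lemma 7c) with parameter $a+j$ in step $j$. The deviation is $O(a)$ and the cost grows by $O(n2^{-a})$. For the third, use Lemma 7d) with parameter $h2^{\lfloor j/2\rfloor}$. The deviation is $O(h)$ and the cost grows by $O(n/h)$. Choose $a$ or $h$ of order $\Delta$, with a sufficiently small constant. ∎

## 5 Lower Bounds for All Models

A *partitioning system* consists of equations $\sum_{j\in S}\theta_j=1$ in $m$ variables that have a solution in $[0,1]^m$. Each variable occurs in at most three equations. Each equation has at most $\Lambda$ variables, where $\Lambda$ is a constant. The lower bounds in Theorems 1 to 3 all follow from one construction.

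**Proposition 8.** *Let $\sigma\ge3$ and $k=1$, or let $\sigma=\infty$ and $k$ be any positive integer. There are constants $C\ge2$ and $\gamma>0$, depending only on $\Gamma$ and $\Lambda$, with the following property. Given a partitioning system and $\Delta\ge0$, one can construct an instance with at most $mkC^{1+\Delta/k}$ trips, in time polynomial in this bound. It has at most $Ck$ trips per train, its relaxation is feasible, and:*

*a) if the system has a 0/1 solution, then $\nu_{\rm IP}(0)=\nu_{\rm LP}$;*

*b) if every 0/1 vector violates at least $\eta$ equations, then $\nu_{\rm IP}(\Delta)\ge\nu_{\rm LP}+\gamma\eta/3$.*

### 5.1 Modelling Prefix Constraints by Trains

**The pattern.** We need a walk in the pair graph with $O(k)$ nodes and the following structure. Its stops are divided into three consecutive *phases*. Each stop has a station label, and different phases use different labels. Each phase has a *designated* label and type. The gains at that label sum, in that type, to a number $H_i$ with $|H_i|\ge k$. The three numbers $H_i$ do not all have the same sign.

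For $k=1$, take a walk with at least three nonzero gains and give all stops different labels. The gains sum to zero, so two stops have entries of opposite sign. Designate these two and a third stop with nonzero gain, and place the three in different phases.

For $\sigma=\infty$, take a cycle on which $\delta$ is nonconstant. Its gains have entries of both signs. Traverse it $k$ times in each phase. Within a phase, stops that belong to the same arc get the same label. The first and last stop of the walk get labels of their own.

Put $\zeta_i=\operatorname{sgn}H_i$. We number the phases, not necessarily in order of time, so that $\zeta_2\ne\zeta_3$.

**Costs.** A *pattern train* follows this walk, and each of its trips has the two compositions of its node as its list. The train is *pure* in an assignment if it stays on one strand.

At a connection, let $\kappa_{ab}$ be the cost of going from strand $a$ to strand $b$. For the analysis, lower any infinite entries to finite values that preserve (1). Then

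$$\kappa_{ab}=\kappa_{00}+\mu a+\mu'b+\gamma'[a\ne b],\qquad\gamma'=\tfrac12(\kappa_{01}+\kappa_{10}-\kappa_{00}-\kappa_{11})>0,$$

for suitable $\mu,\mu'$. Choose trip costs that cancel the linear terms, and add constants to make them nonnegative. All other trains will be *auxiliary*: single trips with one allowed composition and zero cost.

There is thus a number $c_0$ such that an assignment costs $c_0$ if all pattern trains are pure. It costs at least $c_0+\gamma r$ if $r$ of them are impure, where $\gamma$ is the least $\gamma'$. In particular, $\nu_{\rm LP}\ge c_0$.

**Queues.** A *queue system* has *items* $e$ with nonzero integer *slopes* $\chi_e$. For each phase, the items are partitioned into ordered lists, called *queues*.

Item $e$ stands for $|\chi_e|$ pattern trains. Their *reference strand* is 0 if $\chi_e>0$ and 1 otherwise. If they are pure, the *value* $\xi_e$ is the sum over these trains of strand minus reference strand. It can be any integer between $0$ and $\chi_e$. We write $\xi(A)$ and $\chi(A)$ for sums over a set $A$.

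A *check* is an inequality

$$\zeta_i\,\xi(A)\ge\beta_A,\tag{2}$$

where $A$ is a nonempty prefix of a queue of phase $i$ and $\beta_A\in\mathbb Z$. Each full queue carries a check. Of several checks on one prefix, only the strongest is kept.

**Lemma 9.** *A queue system can be turned into an instance with $O\big(k\sum_e|\chi_e|+k\sum_A|\beta_A|\big)$ trips such that the following holds.*

*a) A convex combination of assignments with only pure trains is feasible without reserve if its mean values satisfy all checks.*

*b) If an assignment is feasible with reserve $\Delta$ and all trains of a queue are pure, then the checks of this queue are violated by at most $\Delta/k$.*

*Proof.* Give each queue a private station for each label of its phase. The phases take place in separate time windows. Within a window, the trains of a queue pass through its stations one after another, in queue order. The designated depot of each queue starts empty. All other depots, including those of an additional hub station, have enough stock never to run out.

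Divide each queue into batches at its checked prefixes. Before a batch, auxiliary trips from the hub deliver both possible departing compositions for every stop of the batch at the designated station. After the batch, auxiliary trips remove, for each such stop, the arriving composition of the reference strand and the departing composition of the other strand. A stop with gain $g$, strand $a$, and reference strand $\hat a$ then has net effect $(a-\hat a)g$. After a checked prefix $A$, the designated depot therefore holds $H_i\xi(A)$ units.

The number $H_i$ is a coordinate of a signed sum of $O(k)$ count vectors. Hence $O(k)$ further auxiliary trips shift the inventory by $\pm H_i$. We again schedule deliveries before a batch and removals after it. With such shifts, we make the inventory after $A$ equal to

$$|H_i|\big(\zeta_i\xi(A)-\beta_A\big).$$

From the deliveries for a batch until its removals begin, the inventory is at least its previous value. It then decreases to the displayed value. So only these values constrain feasibility, and both claims follow. ∎

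### 5.2 Three Orders That Resist Rounding

Take the complete ternary tree of depth $D$ and label its root 0. Label the children of a node with label 0 by $(1,-1,0)$, and those of a node with label $\pm1$ by $(\pm1,0,0)$. Every label is the sum of the leaf labels below it. Denote the leaf labels by $\chi$.

For $i=1,2,3$, *order $i$* lists the leaves depth first, visiting the children of every node in the cyclic order $i,i+1,i+2$. Let $A_i(w)$ be the set of leaves before leaf $w$ in order $i$, and let $X$ be the set of all leaves. Each level contributes $-1$, $0$, or $1$ to $\chi(A_i(w))$, so $|\chi(A_i(w))|\le D$.

**Lemma 10.** *Let $\theta\in[0,1]$, $\xi\in\mathbb Z^X$, and $z=\xi-\theta\chi$. Some leaf $w$ satisfies*

$$\sum_{i=1}^3z(A_i(w))+\tfrac32z_w-\tfrac32z(X)\ \ge\ \tfrac D4\min(\theta,1-\theta).$$

*Proof.* Define the potential of a node as follows. Sum $z$ over the leaves preceding its subtree in each of the three orders, and add $3/2$ times the sum of $z$ over its subtree. The root has potential $\frac32z(X)$.

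Suppose the subtrees of a node's children have sums $a,b,c$. Moving to the first child changes the potential by $b+2c-\frac32(b+c)=(c-b)/2$. For the other two children the changes are $(a-c)/2$ and $(b-a)/2$.

Two of the children have labels that differ by exactly one. Hence some change has absolute value at least $\frac12\min(\theta,1-\theta)$. The three changes sum to zero, so one of them is at least $\frac14\min(\theta,1-\theta)$. Follow such a child at each level. ∎

### 5.3 The Switch

A *switch* is a set of items that behaves like one binary variable. Its intended values are $\xi_e=\theta\chi_e$ for a common $\theta$. Its checks force the leaves to track $\theta\chi$ in all three orders, which Lemma 10 permits only if $\theta$ is close to 0 or 1.

Put $N=120\Lambda$ and $D=NK$, where the integer $K$ is chosen later. A switch has three kinds of items.

**Leaves.** Each leaf with nonzero label is an item, with its label as slope.

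**Streams.** For each order $i$ and each $j\in\{\pm1,\dots,\pm N\}$ there is a *stream*. It is *on* at leaf $w$ if $\chi(A_i(w))/(jK)\ge1$, and *off* otherwise. Immediately before each leaf at which it turns on, insert an item of slope $-\operatorname{sgn}(j)K$ into order $i$. Immediately before each leaf at which it turns off, insert an item of slope $\operatorname{sgn}(j)K$. Do the same at the very end if the stream is still on.

The resulting list is the *main queue* of phase $i$. Let $\bar A_i(w)$ be its prefix up to the position just before $w$. Exactly $\lfloor|\chi(A_i(w))|/K\rfloor$ streams are on at $w$, so

$$|\chi(\bar A_i(w))|\le K.\tag{3}$$

**Ports.** Ports come in pairs $e^+,e^-$ with slopes $K,-K$. There is one pair for each stream, and there are up to three *external* pairs.

The items of a stream of order $i$ still need queues in the two phases other than $i$.

- The *on-queue* lists the stream's port of slope $\operatorname{sgn}(j)K$, then the stream's items, then its other port. It belongs to phase 3 if $i\ne3$, and to phase 1 if $i=3$.
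- The *off-queue* lists only the stream's items. It belongs to the remaining phase.

The port pair of a stream forms a queue by itself in whichever of phases 1 and 3 does not contain its on-queue. Each external pair forms a queue by itself in phase 3. For phase 2, arrange all port pairs in a cycle, and let each $e^+$ form a queue with the $e^-$ of the next pair.

We call all these queues *internal*. There are $O(N)$ of them, and each has total slope zero. Every item lies in exactly one internal queue per phase, except that external ports lie in none in phase 1.

**Checks.** Every internal queue $Q$ of phase $i$ gets the check $\zeta_i\xi(Q)\ge0$. In addition, we require

$$\xi(\bar A_i(w))\le K\quad\text{for all }i\text{ and }w,\tag{4}$$

$$\xi(A)\ge0\quad\text{for each prefix $A$ of an on-queue or off-queue with }\chi(A)=0.\tag{5}$$

Within one queue, these inequalities all have the same direction. If it differs from the direction in (2), we reverse the queue and replace $\xi(A)$ by $-\xi(Q\setminus A)$. This gives checks of the form (2). Checks on empty sets are trivially true and are dropped. In the analysis, prefixes always refer to the original order.

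By (3), the values $\xi=\theta\chi$ satisfy all checks for every $\theta\in[0,1]$.

For the converse, put $d=\Delta/k$. We write $\lesssim$ and $\approx$ for relations that hold up to an error $O(d)$, with a constant that depends only on $\Lambda$.

**Lemma 11.** *Suppose that the values of a switch are integers and violate its checks by at most $d$. Then there is a $\theta\in[0,1]$ with $\xi_e\approx\theta\chi_e$ for all ports and*

$$\min(\theta,1-\theta)\le30/N+O(d/K).$$

*Proof.* We first show that $\xi(Q)\approx0$ for all internal queues. Let $S$ be the sum of all values in the switch. Adding the checks on full queues in phases 2 and 3 gives $\zeta_2S\gtrsim0$ and $\zeta_3S\gtrsim0$. As $\zeta_2\ne\zeta_3$, we have $S\approx0$. In each of these two phases, the $O(N)$ numbers $\zeta_i\xi(Q)$ are at least $-d$ and have sum $\approx0$. So each of them is $\approx0$.

The internal queues of phase 1 contain everything except the external pairs. These pairs are queues of phase 3, so their sums are $\approx0$. The same argument therefore applies to phase 1.

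It follows that (4) and (5) hold up to $O(d)$, also for reversed queues. Define $\theta=\xi_{e^+}/K$ for one port $e^+$. The two-item queues of ports link all ports in a cycle with alternating slopes. Hence $\xi_e\approx\theta\chi_e$ for every port.

Let $F$ be the set of items of one stream that lie in $\bar A_i(w)$. If the stream is off at $w$, then $\chi(F)=0$, and its off-queue gives $\xi(F)\gtrsim0$. If it is on, the first port of its on-queue has slope $-\chi(F)$, and (5) applies to this port together with $F$. In both cases, $\xi(F)\gtrsim\theta\chi(F)$.

Write $z=\xi-\theta\chi$. By (3) and (4), $z(\bar A_i(w))\lesssim2K$. Removing the $2N$ streams, each with $z(F)\gtrsim0$, gives

$$z(A_i(w))\lesssim2K.$$

The leaf items are those of a main queue minus those of its off-queues, so $z(X)\approx0$. Moreover, $|z_w|\le1$, where leaves with label 0 have value 0. Lemma 10 now gives

$$\tfrac{NK}4\min(\theta,1-\theta)\lesssim6K+\tfrac32.$$

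Dividing by $NK/4$ proves the claim. ∎

### 5.4 Completing the Reduction

*Proof of Proposition 8.* Use one switch per variable, with one external pair for each equation that contains the variable. Each equation gets two queues in phase 1. The queue $Q^+$ holds its ports $e^+$, and the queue $Q^-$ holds its ports $e^-$. Their checks are

$$\zeta_1\big(\xi(Q^+)-K\big)\ge0,\qquad\zeta_1\big(\xi(Q^-)+K\big)\ge0.\tag{6}$$

Take $K=\lceil C'(1+d)\rceil$ for a large constant $C'$, and apply Lemma 9. Each switch contributes $O(kD3^D)$ trips, where $D=O(1+\Delta/k)$. This gives the size bound.

If $(\theta_j)$ solves the partitioning system, then using the values $\theta_j\chi$ in switch $j$ satisfies all checks. These values are means over assignments with pure trains. Hence $\nu_{\rm LP}=c_0$, and a 0/1 solution gives $\nu_{\rm IP}(0)=c_0$.

Now consider an assignment that is feasible with reserve $\Delta$ and has $r$ impure trains. For each switch $j$ without impure trains, take $\theta_j$ from Lemma 11 and round it to the nearest integer. Set the other variables arbitrarily.

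Consider an equation whose switches contain no impure train. The two checks (6) give $|\sum\theta_j-1|=O(d/K)$. Its rounded variables therefore have a sum within $30\Lambda/N+O(d/K)$ of one. This is less than one for large $C'$, so the equation holds.

At most $3r$ equations are thus violated. In case b) we get $r\ge\eta/3$, and the cost is at least $c_0+\gamma\eta/3$. ∎

*Proof of the lower bounds in Theorems 1 and 2.* Use the system

$$\theta_1+\theta_2=\theta_2+\theta_3=\theta_1+\theta_3=1,\tag{7}$$

for which $m=3$ and $\eta=1$.

Taking $k=1$ gives $\rho(n,\ell)=\Omega(\log n)$ and $\operatorname{gap}(\Delta)\ge2^{-O(\Delta)}$.

If $\sigma=\infty$, take $k=\lfloor\ell/(3C^2)\rfloor$ and $\Delta=\lfloor k(1+\log_C(n/\ell))\rfloor$. The instance has at most $n$ trips and at most $\ell$ per train, so $\rho(n,\ell)>\Delta$. Taking $k=\Delta$ instead gives $\operatorname{gap}(\Delta)=\Omega(1/\Delta)$. ∎

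*Proof of Theorem 3.* We use the following theorem of Petrank (1994). There are constants $\Lambda$ and $\varepsilon_0>0$ such that this problem is NP-hard: given a three-dimensional matching instance with three classes of $q$ elements, each element in at most $\Lambda$ triples, distinguish whether it has a perfect matching or all its matchings have at most $(1-\varepsilon_0)q$ triples.

Introduce a variable for each triple and an equation for each element, so that $m\le\Lambda q$. A 0/1 vector that violates $\eta$ equations selects at least $q-\eta$ triples. Deleting those that contain a violated element leaves a matching of size at least $q-(\Lambda+1)\eta$. In the second case, therefore, $\eta=\Omega(m)$. If the equations have no fractional solution, replace them by (7).

For b), apply Proposition 8 with $k=1$, or with $k=\Delta$ if $\sigma=\infty$.

For a), put $\varepsilon=1/2$ if $\ell$ is constant. Choose $n$ polynomial in $m$ and large enough that $mC\le n^{\varepsilon/2}$ and $\ell_0\le\ell\le n^{1-\varepsilon}$. Let $k=1$ if $\sigma<\infty$, and $k=\lfloor\ell/(3C^2)\rfloor$ otherwise. Put $\Delta=\lfloor\frac\varepsilon2k\log_Cn\rfloor$. Proposition 8 gives an instance with at most $n$ trips. Pad it to $n$ trips with auxiliary trips between two new, well-stocked stations. By Theorem 1, $\Delta=\Omega(\rho(n,\ell))$. ∎

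## 6 Exact Solvability and Model Variants

### 6.1 Complexity

*Proof of Theorem 4.* If $\sigma\ge3$, Proposition 8 with $k=1$ and $\Delta=0$ gives strong NP-hardness.

**Three count vectors.** Let $p,p',p''$ have distinct count vectors. Put $g=u(p')-u(p)$ and $g'=u(p'')-u(p')$, so that $g$, $g'$, and $g+g'$ are nonzero.

Take a three-dimensional matching instance in which every element occurs in a triple. Create an initially empty station for each element and each triple. A triple's station receives a trip with list $(p,p'')$ from its first element. It sends trips with lists $(p,p')$ and $(p',p'')$ to its second and third elements. These trips are separate trains. Let $y_1,y_2,y_3$ indicate that they use the second composition of their lists.

Add auxiliary trips as in Lemma 9, with one batch per station. Use reference strand 1 at one stop of each element station, and reference strand 0 everywhere else. Only the final inventories then constrain feasibility.

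The final inventory of a triple is $(y_1-y_2)g+(y_1-y_3)g'$. That of an element is $Y-1$ times $-(g+g')$, $g$, or $g'$, according to its class, where $Y$ is the sum of the indicators of its trips. These inventories sum to zero, so they are all nonnegative only if they all vanish. This happens exactly if $y_1=y_2=y_3$ for each triple and the selected triples form a perfect matching.

**The polynomial case.** With one count vector, the inventories are constant and each train is a shortest-path problem. So let $\sigma\le2$, and let the count vectors be $u_0$ and $u_0+g$.

Then $I_v(x)$ is a constant plus $Y_v(x)g$, where $Y_v$ counts arrivals minus departures with count vector $u_0+g$ up to $v$. For assignments, the inventory constraints are either contradictory or equivalent to integer bounds on the $Y_v$. Replace them by these bounds. If the resulting relaxation is infeasible, so is the problem. Otherwise let $x^*$ be optimal for it. We show that some feasible assignment costs at most $c(x^*)$.

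As in Section 4.3, take $M$ assignments, where $M$ is a power of two. Their mean cost is at most $c(x^*)$, and their means $\bar Y_v$ are within $\varepsilon=O(n/M)$ of $Y_v(x^*)$.

Perform a merging step, but keep both $x(y)$ and $x(\mathbf 1-y)$. Lemma 6a) has only one group here. We thus obtain two families of $M/2$ assignments, in each of which the sum of $Y_v$ is half the old sum, rounded up or down. Over both families, the sum of $Y_v$ is unchanged and the cost has not grown.

Recursing on both families gives $M$ assignments with $Y_v\in\{\lfloor\bar Y_v\rfloor,\lceil\bar Y_v\rceil\}$ and mean $\bar Y_v$. Each of the at most $4n$ bounds is violated by at most an $\varepsilon$-fraction of them. Costs are nonnegative, so for large $M$ a feasible one costs at most $c(x^*)/(1-4n\varepsilon)$. There are finitely many assignments, and letting $M\to\infty$ proves the claim.

The optimal value is therefore the value of a linear program. An optimal schedule is found by restricting the lists one trip at a time. ∎

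### 6.2 Splits, Joins, and Shunting Times

The rounding in Section 4 bounds inventory changes in both directions, so it also controls deviations from prescribed end inventories. It never changes a trip whose composition is already integral. It therefore applies to timetables with splits and joins once branching has fixed the compositions at those connections.

We have booked the pull-ins and pull-outs of a connection at one instant. Suppose that they occur at different times, and that at most $\omega$ connections are in progress at a station simultaneously. Each inventory then differs from ours by at most $\omega L$, so the upper bounds of Theorems 1 and 2 hold with $2\omega L$ further units per depot. The lower bounds are unaffected, because Lemma 9 delivers in advance everything that a train may pull out.

## 7 Conclusion

The worst-case quality of the Composition bound is governed by the memory of the shunting rules. Types, order, and orientation alone cost only a constant reserve per depot. Larger reserves are needed exactly when the rules tie together the inventory changes at three or more stops. In that case, unless P = NP, no polynomial-time model has a guarantee of better order.

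The hard timetables are artificial, and the constants in our bounds are too large to account for the gaps observed at NS. It remains open which properties of real timetables give sharper bounds, and how the classification extends to an unbounded number of undecided splits and joins.
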